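\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Query-optimal quantum data compression by principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum data compression by principal component analysis (PCA) moves a dataset from a $D$-dimensional register into a $d$-dimensional one while keeping as much variance as possible. The algorithm of Yu, Gao, Lin and Wang has a stated cost cubic in $d$, and it needs separated eigenvalues and a data point that overlaps every principal component. We remove these assumptions and determine the query complexity of the task. For every dataset, our algorithm compresses to exactly $d$ dimensions and retains the optimal fraction of the variance up to $\epsilon$, using $\tO(\sqrt d/\epsilon)$ queries, preprocessing included. Given a data-independent random table, its runtime obeys the same bound. We prove that $\Omega(\sqrt d/\epsilon)$ queries are necessary. Under the earlier assumptions, the cost of preparing the compressed state within error $\delta$, up to a fixed rotation of its $d$ coordinates, falls from $\tO(d^3/\delta^2)$ to $\tO(\sqrt d/\delta^2)$.
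\end{abstract}

\maketitle

\section{Introduction}

Many quantum machine learning algorithms take a superposition of data points as input \cite{QSVM,SSP}. When the points lie near a subspace of small dimension $d$, it is natural to move them first into a register of $\lceil\log_2 d\rceil$ qubits. Principal component analysis (PCA) identifies the best subspace. Quantum PCA \cite{LMR} produces states that span it, but it does not shrink the register holding the data.

Yu, Gao, Lin and Wang \cite{Yu} supplied this missing step. They label each principal component by phase estimation, and then erase the component using its overlap with an anchor data point. The resulting circuit acts on the whole dataset or on individual points. For state error $\delta$, the leading term of their runtime is $\tO(\delta^{-2}\Delta^{-3})$, where $\Delta$ is a resolution that separates the top eigenvalues. Taking $\Delta$ of order $1/d$, they state the bound $\tO(d^3/\delta^2)$. They assume that the top $d$ eigenvalues and the squared anchor overlaps are all of order $1/d$.

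Later work has followed several routes. Bellante, Luongo and Zanero \cite{BLZ} recover the components by tomography and then multiply the data by them. Chen, Gily\'en and de Wolf \cite{CGW} give a faster method for learning the subspace. Both write down $dD$ numbers. The power method of \cite{Nghiem} prepares components, and the filters of \cite{HB,YMWL} select the leading subspace, but their output remains $D$-dimensional. The random dimension reduction of Lowe and Tan \cite{LT} treats a different input, a batch of copies of low-rank states. Classical sampling algorithms also solve versions of PCA with polylogarithmic dependence on the size of the matrix \cite{Tang,Chia}. The important question is therefore the exact dependence on $d$ and on the accuracy. We know of no earlier compression algorithm whose total cost is sublinear in $d$, and of no matching lower bound.

In this paper we show that compression to exactly $d$ dimensions, losing at most $\epsilon$ more of the variance than PCA does, has query complexity $\widetilde\Theta(\sqrt d/\epsilon)$. The upper bound assumes nothing about the spectrum. The algorithm cannot afford to visit the $d$ components one at a time. Instead it orthonormalizes, in superposition, $d$ random vectors that have passed through a spectral filter. Both the filter and the orthonormalization can be expensive, and nesting them directly would multiply their costs. We design a filter whose expensive parts have small coefficients, and we find a single parameter that controls both the conditioning of the random vectors and the variance they miss.

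Several ingredients are borrowed. Gaussian sketches come from the randomized range finder \cite{HMT}, length-squared sampling from \cite{FKV}, and anchors from \cite{Yu}. Bisection for a singular value threshold is used in \cite{BLZ}, and amplitude estimation over dyadic scales in \cite{Montanaro}. Paying a weighted average of subroutine costs is an idea from the theory of transducers \cite{BJY}, developed for sums of operators in \cite{An,Low}. We prove the form we need with a clock matrix like the one in \cite{HHL}. The filter, the threshold rule, their analysis without oversampling, and the resulting tight bound are our contributions.

Section~\ref{sec:main} gives the algorithm, its analysis and the lower bound. Section~\ref{sec:qml} relates the output to the target state of \cite{Yu} and to learning tasks. Section~\ref{sec:end} concludes.

\section{Quantum data compression by PCA}\label{sec:main}

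Let $X$ be a real $N\times D$ matrix with rows $x_i^T$, scaled so that $\|X\|_F=1$. Write
\[
X=\sum_j\sigma_ju_jv_j^T,\qquad \rho=X^TX,\qquad \lambda_j=\sigma_j^2,\qquad \vartheta=\sum_{j\le d}\lambda_j,
\]
with $\sigma_1\ge\sigma_2\ge\cdots$, and put $V_d=(v_1,\dots,v_d)$. For a vector or matrix $M$, let $\ket M$ be the normalized state whose amplitudes are proportional to its entries. The transformation sought in \cite{Yu} is $\ket X\mapsto\ket{XV_d}$.

A circuit \emph{encodes} a matrix if it applies that matrix when its ancillas start in, and are postselected on, $\ket0$. An \emph{$\epsilon$-compressor} is a circuit that encodes $W^T$ for a $D\times d$ matrix $W$ with
\begin{equation}\label{eq:goal}
\|XW\|_F^2\ge\vartheta-\epsilon .
\end{equation}
Since $\|W\|\le1$, the left side never exceeds $\vartheta$. Applied to the second register of $\ket X$, a compressor yields $\ket{XW}$ with probability at least $\vartheta-\epsilon$. The inverse circuit decompresses, with $\|X-XWW^T\|_F^2\le1-\vartheta+\epsilon$.

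We use the input model of \cite{Yu}. A quantum random access memory (QRAM) holds the entries of $X$, a binary tree of partial sums of squares for each row, and one such tree for the row norms \cite{KP}. A \emph{query} reads one word, in superposition. \emph{Time} counts queries, elementary gates and accesses to an auxiliary QRAM. As is customary, it excludes the classical calculation of rotation angles for explicit polynomials. The notation $\tO$ hides powers of $\log(ND/\epsilon)$, and $c,C$ denote positive absolute constants.

\begin{theorem}\label{thm:upper}
Let $1\le d\le D$ and $0<\epsilon\le1/2$. There is a quantum algorithm that, for every $X$, runs in time $\tO(\sqrt d/\epsilon)$ and with probability at least $0.9$ outputs a classical description of an $\epsilon$-compressor. Each use of the compressor takes time $\tO(\sqrt d/\epsilon)$ and $\tO(1)$ work qubits. It reads a random table that is independent of $X$. Setting up this table, once, takes no queries and time $\tO(\min\{d^2/\epsilon,\sqrt d/\epsilon^2\})$.
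\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\epsilon\le1/600$. Suppose an algorithm outputs an $\epsilon$-compressor with probability at least $2/3$. Then the algorithm and one use of its compressor together need $\Omega(\sqrt d/\epsilon)$ queries in the worst case. This holds even for $D=2d-1$, $N=O(d/\epsilon)$ and $\vartheta\ge0.95$.
\end{theorem}

We use the following standard tools.

(T1) In time $\tO(1)$ one can prepare $\ket X$, prepare $\ket{x_i}$ controlled on $i$, and encode $X$ \cite{KP,GSLW}. Descending the norm tree reversibly turns a uniform random number into an index $i$ with probability $\|x_i\|^2$.

(T2) Call an even or odd real function $\varphi$ \emph{$h$-smooth} if $|\varphi|\le1$ and $|\varphi^{(r)}|\le(Cr^2/h)^r$ for all $r\ge1$. By Jackson's theorem, it is approximated on $[-1,1]$ within $\xi$ by a polynomial of degree $O(h^{-1}\log^2(1/\xi))$. Hence $\varphi$ can be applied to the singular values of an encoded matrix $M$ with $\tO(1/h)$ uses of the encoding \cite{GSLW}.

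(T3) Let $\alpha\le1$. With $\tO(1/\alpha)$ uses of an encoding of $M$, one can encode $M/2\alpha$ if $\|M\|\le\alpha$. At the same cost one can encode $\alpha M^+/2$, or the polar factor of $M$, if all nonzero singular values are at least $\alpha$ \cite{GSLW}. Here $M^+$ is the pseudoinverse.

(T4) Amplitude estimation finds the norm of a postselected vector within $\alpha$ using $O(1/\alpha)$ preparations. Taking medians makes failure exponentially unlikely \cite{BHMT}.

All encodings and stored numbers have errors that are sufficiently small inverse polynomials in $ND/\epsilon$. This costs only logarithmic factors. We suppress these errors, except to check in Sec.~\ref{sec:time} that the polar factor is stable.

\subsection{Algorithm}

Let $T=2^K$ be the least power of two above $C_0(\sqrt d/\epsilon)\log^{3/2}(2d/\epsilon)$, where $C_0$ is a large constant.

(1) \textbf{Pad the dataset.} Replace $X$ by
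\[
\sqrt{1-\epsilon}\,X\oplus\sigma_*I_{16d},\qquad \sigma_*^2=\epsilon/(16d).
\]
This matrix has Frobenius norm one and inherits (T1). Until the padding is removed, $X,\rho,\sigma_j,\vartheta$ and $D$ refer to the padded matrix.

(2) \textbf{Choose a threshold.} Fix a nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$, with $|\chi^{(r)}|\le(Cr^2)^r$. A multiple of the integral of the bump $e^{-1/((x-1)(2-x))}$ on $(1,2)$ will do. For a threshold $s\in[0,1]$ and $k\ge1$, put $h_k=2^{-k}$ and
\[
b_k(\sigma)=\sin\chi(y/h_k)\,\cos\chi(y/2h_k),\qquad y=|\sigma|-s .
\]
The band filter $b_k$ is $h_k$-smooth and vanishes unless $h_k<y<4h_k$. Only adjacent bands overlap. Their squares telescope, so for $|\sigma|\le1$
\begin{equation}\label{eq:partition}
\sum_{k\le l}b_k(\sigma)^2=\sin^2\chi(y/h_l).
\end{equation}
Define
\[
\ell_k=s+h_k,\qquad g_k=h_k\min\{\ell_k,d^{-1/2}\},\qquad a_k=\frac1{Tg_k},\qquad \nu_k^2=\sum_jb_k(\sigma_j)^2,
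\]
and, for $\beta\ge1$,
\[
\Gamma_s(\beta)=\sum_k(\nu_k-\beta a_k)_+^2 .
\]
This counts the singular values above $s$, with a discount in each band. Since $\sum_j\sigma_j^2=1$, we have $\nu_k\le1/\ell_k\le Th_ka_k$. Thus only bands with $k<K$ contribute.

Start from $[s,s']=[0,1]$. At the midpoint, compute estimates with $|\hat\nu_k-\nu_k|\le a_k$ for $k<K$. If $\sum_{k<K}(\hat\nu_k-2a_k)_+^2\ge d$, move $s$ to the midpoint. Otherwise move $s'$ there. Stop when $s'-s\le T^{-4}$, and keep $s$.

(3) \textbf{Introduce anchor matrices.} For each $k\le K$, let $m_k=\lceil C\ell_k^{-2}\log(DK)\rceil$. Let $A_k$ be a $D\times m_k$ matrix with independent columns $\ket{x_i}/\sqrt{m_k}$, where $i$ has probability $\|x_i\|^2$. Put
\[
J_k=A_k\bigl(A_k^TA_k+\ell_k^2/4\bigr)^{-1/2}.
\]
Let $\Omega_k$ be independent $m_k\times d$ matrices of standard real Gaussians. The random table defines all these matrices implicitly. The anchors are only ever accessed in superposition.

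(4) \textbf{Orthonormalize.} Define
\begin{equation}\label{eq:B}
B=\sum_{k=1}^Kg_k\,b_k(\sqrt\rho)\,J_k\Omega_k,\qquad W'=B(B^TB)^{-1/2}.
\end{equation}
Let $W$ be $W'$ without its $16d$ padding rows. Output the circuit for $W^T$ constructed in Sec.~\ref{sec:time}.

\subsection{Error analysis}

\begin{lemma}\label{lem:search}
If all estimates in step (2) are correct, then $\Gamma_s(1)\ge d>\Gamma_s(4)$ and $s>\sigma_*/2$.
\end{lemma}

\begin{proof}
Consider first any threshold $s\le\sigma_*/2$. Some band has $b_k(\sigma_*)^2\ge1/2$, and hence $\nu_k\ge\sqrt{8d}$. For this band $\sigma_*/8\le h_k\le\ell_k\le\sigma_*$. Thus $g_k\ge\sigma_*^2/64$ and $4a_k\le\sqrt d$, which gives $\Gamma_s(4)\ge d$.

In particular $\Gamma_0(1)\ge d$, while $\Gamma_1(3)=0$. The bisection therefore maintains $\Gamma_s(1)\ge d>\Gamma_{s'}(3)$.

For $k<K$, at most $T^2$ singular values exceed $h_k$, and each $b_k(\sigma_j)$ is $O(T)$-Lipschitz in $s$. At termination,
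\[
|\nu_k(s)-\nu_k(s')|=O(T^{-2})\le1/T\le a_k(s).
\]
Also $a_k(s')\le a_k(s)$. Hence $\Gamma_s(4)\le\Gamma_{s'}(3)<d$, and the first paragraph forces $s>\sigma_*/2$.
\end{proof}

Given the anchors, the columns of $B$ are independent centered Gaussian vectors with covariance
\[
\Sigma=\sum_{k\le K}g_k^2\,b_k(\sqrt\rho)J_kJ_k^Tb_k(\sqrt\rho).
\]
We compare it with $F^2$, where $F=f(\sqrt\rho)$ and $f=(\sum_{k\le K}g_k^2b_k^2)^{1/2}$.

\begin{lemma}\label{lem:anchor}
With probability at least $0.99$, $F^2/2\preceq\Sigma\preceq F^2$.
\end{lemma}

\begin{proof}
Fix $k$ and put $\kappa=\ell_k/2$. The random positive matrix
\[
(\rho+\kappa^2)^{-1/2}\bigl(\ket{x_i}\bra{x_i}+\kappa^2\bigr)(\rho+\kappa^2)^{-1/2}
\]
has mean $I$ and norm at most $1+\kappa^{-2}$. By the matrix Chernoff bound \cite{Tropp}, an average of $m_k$ copies dominates $I/2$, except with probability $De^{-m_k/(8+8\kappa^{-2})}\le0.01/K$. In that case $A_kA_k^T+\kappa^2\succeq(\rho+\kappa^2)/2$, so
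\[
I\succeq J_kJ_k^T=I-\kappa^2(A_kA_k^T+\kappa^2)^{-1}\succeq I-2\kappa^2(\rho+\kappa^2)^{-1}.
\]
On the range of $b_k(\sqrt\rho)$ we have $\rho\succeq4\kappa^2$, so the last operator is at least $3/5$ there. Multiply on both sides by $g_kb_k(\sqrt\rho)$ and sum over $k$.
\end{proof}

We now introduce the parameter that controls the sketch. For a positive semidefinite matrix $\Sigma$ with nonzero eigenvalues $\phi_1^2\ge\dots\ge\phi_R^2$, where $R>d$, define its \emph{margin}
\[
\mu(\Sigma)=\max_{1\le n\le R}\frac{n-d}{\sqrt{S_n}},\qquad S_n=\sum_{j\le n}\phi_j^{-2}.
\]
Equivalently, $\mu$ is the least number such that
\begin{equation}\label{eq:margin}
|\mathcal I|\le d+\mu\Bigl(\sum_{j\in\mathcal I}\phi_j^{-2}\Bigr)^{1/2}\quad\text{for all }\mathcal I\subseteq\{1,\dots,R\}.
\end{equation}
The purpose of step (2) is to make the margin about $1/T$.

\begin{lemma}\label{lem:margin}
Suppose $\Gamma_s(1)\ge d>\Gamma_s(4)$. Then $d<\operatorname{rank}F\le T^2$ and
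\[
\frac1{4T}\le\mu(F^2)\le\frac{32\sqrt{K+1}}T .
\]
Moreover, for each $j\le d$ there is a $k<K$ with $b_k(\sigma_j)\ne0$.
\end{lemma}

\begin{proof}
Write $f_j=f(\sigma_j)$. If $f_j>0$ then $\sigma_j>1/T$, which bounds the rank. Since $2\le g_k/g_{k+1}\le4$, Eq.~\eqref{eq:partition} shows that whenever $b_k(\sigma_j)\ne0$,
\begin{equation}\label{eq:fg}
f_j\le4g_k,\qquad\text{and}\qquad f_j\ge g_k/4\ \text{ if }k<K.
\end{equation}

For the lower bound, let $\mathcal A=\{k:\nu_k>a_k\}$, which is nonempty. Put $w_j=\sum_{k\in\mathcal A}b_k(\sigma_j)^2\le1$ and $e=\sum_{k\in\mathcal A}a_k\nu_k>0$. Using $(\nu-a)^2\le\nu^2-a\nu$ for $\nu\ge a$, and then \eqref{eq:fg}, we get
\[
\sum_jw_j\ge d+e,\qquad \sum_{j:w_j>0}w_jf_j^{-2}\le16T^2\sum_{k\in\mathcal A}a_k^2\nu_k^2\le16T^2e^2 .
\]
More than $d$ of the $w_j$ are therefore positive. This proves $\operatorname{rank}F>d$. It also proves the last assertion, because \eqref{eq:partition} with $l=K-1$ is nondecreasing in $y$. Now put each $j$ into $\mathcal I$ with probability $w_j$, and average \eqref{eq:margin}. Jensen's inequality gives $d+e\le d+4Te\mu$.

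For the upper bound, take $\mathcal I\subseteq\{j:f_j>0\}$ and put $t_k^2=\sum_{j\in\mathcal I}b_k(\sigma_j)^2\le\nu_k^2$. By \eqref{eq:partition}, $|\mathcal I|=\sum_{k\le K+1}t_k^2$. The inequality $t^2\le(t-4a)_+^2+8at$, Cauchy--Schwarz and \eqref{eq:fg} give
\[
|\mathcal I|\le d+8\sqrt{K+1}\Bigl(\sum_ka_k^2t_k^2\Bigr)^{1/2}\le d+\frac{32\sqrt{K+1}}T\Bigl(\sum_{j\in\mathcal I}f_j^{-2}\Bigr)^{1/2}. \qedhere
\]
\end{proof}

The next lemma shows that a large margin gives good conditioning and a small margin gives little loss. It allows exactly $d$ columns, for every $d\ge1$. We need three facts about an $n\times r$ standard Gaussian matrix $G$ and fixed matrices $M_1,M_2$.

(G1) With probability at least $0.999$, $\sigma_j(G)\ge c(n-j+1)/\sqrt n$ for all $j\le\min\{n,r\}$. Indeed, $\sigma_j(G)$ is at least the smallest singular value of the first $j$ columns. That value violates the bound with probability at most $(3c)^{n-j+1}$, by \cite[Prop.~A.3]{HMT} or, for $j=1$, by the chi-squared tail bound. Sum over $j$.

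(G2) $\mathbb E\|M_1GM_2\|\le\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\|$ \cite[Prop.~10.1]{HMT}. For a Haar orthogonal $n\times n$ matrix $Q$ in place of $G$, the bound holds with an extra factor $C/\sqrt n$. This follows from Jensen's inequality, since a square Gaussian matrix is $Q|G|$ with independent factors, and $\mathbb E|G|$ is a scalar of order $\sqrt n$.

(G3) With probability at least $0.999$, $\|G\|\le C(\sqrt n+\sqrt r)$ and $\sigma_{\min}(M_1G)\ge\|M_1\|_F-C\|M_1\|\sqrt r$. These are Gordon's inequalities \cite{Gordon} combined with Gaussian concentration.

\begin{lemma}\label{lem:sketch}
Let $\Sigma$ have rank $R>d$ and margin $\mu$. Let $B$ have $d$ independent $\mathcal N(0,\Sigma)$ columns, and let $P$ project onto their span. Fix $Z\succeq0$ supported on the range of $\Sigma$. Each of the following holds with probability at least $0.99$:

\emph{(a)} $\sigma_{\min}(B)\ge c\mu$;

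\emph{(b)} $\Tr Z(I-P)\le C\mu(1+\ln R)\,\|Z\Sigma^{-1/2}\|_F$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\Sigma$ on its range. Then $B=\operatorname{diag}(\phi_j)\,\Omega$ with $\Omega$ standard Gaussian.

(a) Let $n$ attain the margin, and put $q=\lceil(n-d)/2\rceil$ and $n'=d+q-1$. Let $\Omega_{\rm h}$ consist of the first $n'$ rows of $\Omega$, and let $\Psi=\operatorname{diag}(\phi_1^{-1},\dots,\phi_{n'}^{-1})$. At least $q$ indices lie in $[n',n]$, so $\|\Psi\|^2\le S_n/q$. Also $\|\Psi\|_F^2\le S_n$. By (G1),
\[
\|\Omega_{\rm h}^+\|\le C\sqrt{n'}/q,\qquad \|\Omega_{\rm h}^+\|_F^2\le Cn'\sum_{i\ge q}i^{-2}\le Cn'/q .
\]
The matrix $\Omega_{\rm h}^+\Psi$ is a left inverse of the first $n'$ rows of $B$. Its distribution is unchanged if an independent Haar matrix is inserted between the two factors. By (G2) and Markov's inequality, with total probability at least $0.99$,
\[
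\sigma_{\min}(B)^{-1}\le\|\Omega_{\rm h}^+\Psi\|\le C\sqrt{S_n}/q\le C/\mu .
\]

(b) We split the rows into a head and a tail. Let $M$ be a large absolute constant. Choose $n\in\{0,\dots,R\}$ to maximize $n-M\mu\sqrt{S_n}$, with $S_0=0$. Comparing $n$ with $n+i$ gives
\[
i\le M\mu\sqrt{S_{n+i}-S_n}\le M\mu\sqrt i/\phi_{n+i}.
\]
Writing $L=1+\ln R$, we obtain $\eta^2:=\sum_{j>n}\phi_j^2\le M^2\mu^2L$. If $\Pi$ projects onto the first $n$ coordinates, then Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
\Tr Z(I-\Pi)\le\eta\,\|Z\Sigma^{-1/2}\|_F .
\end{equation}
This settles the case $n=0$.

Suppose $n\ge1$, and put $p=\mu\sqrt{S_n}$ and $r=\lfloor p\rfloor$. By the definition of $\mu$, $n-d\le r$. Comparing $n$ with $n-1$ gives $1\ge M\mu\phi_n^{-2}/(2\sqrt{S_n})$. Hence
\begin{equation}\label{eq:erank}
r\le\frac2M\,\phi_n^2S_n\le\frac{2n}M\le\frac n2 .
\end{equation}
Define $\Omega_{\rm h}$ and $\Psi$ as in (a), now with the first $n$ rows. Write $\Omega_{\rm h}\Omega_{\rm h}^T=\sum_i\omega_io_io_i^T$ with $\omega_1\le\dots\le\omega_n$. The basis $(o_i)$ can be taken Haar distributed and independent of the eigenvalues. Put $Q=(o_1,\dots,o_r)$, and let $\mathcal G$ be the event that
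\[
\omega_i\ge ci^2/n\ \text{ for all }i>r,\qquad Q^T\Psi^2Q\succeq(cS_n/n)I .
\]
This event has probability at least $0.998$. The first condition follows from (G1) and $r\ge n-d$. The second is vacuous if $r=0$. Otherwise represent $Q$ as $G(G^TG)^{-1/2}$ and use (G3), noting that $\|\Psi\|^2r\le2\|\Psi\|_F^2/M$ by \eqref{eq:erank}.

For a fixed vector $z$ in the head, define
\[
u=\Psi z,\qquad w=\Psi Q(Q^T\Psi^2Q)^{-1}Q^Tu,\qquad u'=u-\Psi w,\qquad x=\Omega_{\rm h}^+u',
\]
with $w=0$ if $r=0$. Since $Q^Tu'=0$, the vector $u'$ lies in the range of $\Omega_{\rm h}$. So the head of $Bx$ equals $z-w$. The tail rows are independent of $x$, and averaging over them gives
\[
\mathbb E_{\rm tail}\|(I-P)z\|^2\le\mathbb E_{\rm tail}\|z-Bx\|^2=\|w\|^2+\eta^2\|x\|^2 .
\]
On $\mathcal G$ we have $\|w\|^2\le(Cn/S_n)\|Q^Tu\|^2$. Therefore
\[
\mathbb E\,1_{\mathcal G}\|w\|^2\le\frac{Cr}{S_n}\|u\|^2,\qquad \mathbb E\,1_{\mathcal G}\|u'\|^2\le C\|u\|^2,
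\]
where the second bound uses \eqref{eq:erank}. Now condition on $Q$ and the eigenvalues. This fixes $u'$ and $1_{\mathcal G}$, and the remaining $o_i$ form a Haar basis of the complement of $Q$. On $\mathcal G$, the conditional mean of $\|x\|^2$ is
\[
\frac{\|u'\|^2}{n-r}\sum_{i>r}\omega_i^{-1}\le\frac{C\|u'\|^2}{r+1}.
\]
Since $r\le p\le r+1$, these bounds combine to
\[
\mathbb E\,1_{\mathcal G}\|(I-P)z\|^2\le C\Bigl(\frac r{S_n}+\frac{\eta^2}{r+1}\Bigr)\|\Psi z\|^2\le\frac{CL\mu}{\sqrt{S_n}}\|\Psi z\|^2 .
\]
Sum this over a rank-one decomposition of $\Pi Z\Pi$. Because $\Tr(Z\Sigma^{-1}\Pi)\le\|Z\Sigma^{-1/2}\|_F\sqrt{S_n}$, we get
\[
\mathbb E\,1_{\mathcal G}\Tr[\Pi Z\Pi(I-P)]\le CL\mu\|Z\Sigma^{-1/2}\|_F .
\]
Finally, $Z\preceq2\Pi Z\Pi+2(I-\Pi)Z(I-\Pi)$. Markov's inequality and \eqref{eq:tail} complete the proof.
\end{proof}

We can now prove \eqref{eq:goal}. Lemmas~\ref{lem:search}--\ref{lem:margin} and monotonicity of eigenvalues give $c/T\le\mu(\Sigma)\le C\sqrt K/T$. By Lemma~\ref{lem:sketch}(a),
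\begin{equation}\label{eq:smin}
\sigma_{\min}(B)\ge c/T .
\end{equation}
Take $Z=\sum_{j\le d}(\lambda_j-s^2)v_jv_j^T$. For $j\le d$, choose $k<K$ with $b_k(\sigma_j)\ne0$. Then $0<\lambda_j-s^2\le16h_k\ell_k$ and $\ell_k\le\sigma_j$. By \eqref{eq:fg}, $(\lambda_j-s^2)/f_j\le64\max\{1,\sigma_j\sqrt d\}$. Thus
\[
\|Z\Sigma^{-1/2}\|_F^2\le2\sum_{j\le d}(\lambda_j-s^2)^2/f_j^2\le Cd .
\]
The projector $P=W'W'^T$ has rank $d$. Its range lies in that of $F$, where $\rho-s^2\succeq Z$. Lemma~\ref{lem:sketch}(b), with $\ln R=O(K)$, now gives
\[
\Tr\rho P\ge s^2d+\Tr ZP=\vartheta-\Tr Z(I-P)\ge\vartheta-CK^{3/2}\sqrt d/T\ge\vartheta-\epsilon/4 .
\]

It remains to remove the padding, which contributes at most $d\sigma_*^2=\epsilon/16$ to $\Tr\rho P$. In terms of the original $X$ and $\vartheta$, we have $(1-\epsilon)\|XW\|_F^2\ge(1-\epsilon)\vartheta-5\epsilon/16$. Hence
\begin{equation}\label{eq:final}
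\|XW\|_F^2\ge\vartheta-5\epsilon/8 .
\end{equation}

\subsection{Runtime analysis}\label{sec:time}

In step (2), the function $\ell_kb_k(\sigma)/|\sigma|$ is $h_k$-smooth. Applying it to the second register of the padded state $\ket X$ takes time $\tO(1/h_k)$ and gives a vector of norm $\ell_k\nu_k$. We need this norm within $\ell_ka_k\ge1/(Th_k)$, so (T4) uses $\tO(Th_k)$ preparations. Each estimate thus costs $\tO(T)$. There are $O(K^2)$ estimates, and they can all be made correct with probability $0.99$.

In step (3), we encode $A_k$ as follows. On input $\ket t$, compute the index $i$ of the $t$th anchor from the table, prepare $\ket{x_i}$, uncompute $i$, and project the first register onto the uniform superposition. The function $x/\sqrt{x^2+\ell_k^2/4}$ is $\ell_k$-smooth, so $J_k$ costs $\tO(1/\ell_k)$.

With probability $0.99$, for all $k$ the entries of $\Omega_k$ are $\tO(1)$ and $\|\Omega_k\|\le\zeta_k:=C(\sqrt{m_k}+\sqrt d)$. Two uniform superpositions and a rotation controlled by an entry encode $\Omega_k$ with normalization $\tO(\sqrt{m_kd})$. By (T3), $\Omega_k/2\zeta_k$ is then encoded in time $\tO(\sqrt{m_k})=\tO(1/\ell_k)$.

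Since $\ell_k\ge h_k$, the $k$th term of \eqref{eq:B} therefore has the form $\alpha_kE_k$, where $E_k$ is encoded by a circuit of $c_k$ steps and
\begin{equation}\label{eq:balance}
\alpha_k=2g_k\zeta_k=\tO(h_k),\qquad c_k=\tO(1/h_k).
\end{equation}
The products $\alpha_kc_k$ are polylogarithmic. The next lemma turns this into a bound for step (4).

\begin{lemma}\label{lem:polar}
Let $B=\sum_{k\le K}\alpha_kE_k$, where $\alpha_k>0$ and $E_k$ is encoded by a circuit of $c_k\le\tau$ steps on $\tO(1)$ qubits. Put $\Lambda=1+\sum_k\alpha_k(c_k+1)$. If the nonzero singular values of $B$ are at least $1/\tau$, its polar factor can be encoded in time $\tO(\tau\operatorname{poly}(\Lambda,K,\log\tau))$.
\end{lemma}

\begin{proof}
Pass to the Hermitian dilation $H$ of $B$, and to the dilations of the $E_k$. This changes the circuit lengths by a constant factor, which we absorb into $c_k$, $\tau$ and $\Lambda$. Let the $k$th circuit be $U_{k,c_k}\cdots U_{k,1}$, and let $\iota$ append zero ancillas. On a clock with states $\ket{k,l}$, $0\le l\le c_k$, define
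\[
\mathcal D=I-\sum_k\sum_{l<c_k}\ket{k,l+1}\bra{k,l}\otimes U_{k,l+1},
\]
\[
R_0=\sum_k\sqrt{\alpha_k}\,\ket{k,0}\otimes\iota,\qquad R_1=\sum_k\sqrt{\alpha_k}\,\ket{k,c_k}\otimes\iota .
\]
Expanding $\mathcal D^{-1}$ as a finite geometric series gives
\[
R_1^\dagger\mathcal D^{-1}R_0=H,\qquad \|\mathcal D^{-1}\|\le\tau+1,\qquad \|\mathcal D^{-1}R_0\|^2=\|R_1^\dagger\mathcal D^{-1}\|^2=\Lambda-1 .
\]
For $0<t\le1$, consider
\[
\mathcal L_t=\begin{pmatrix}(i/\tau)I&\sqrt t\,R_1^\dagger\\ \sqrt t\,R_0&\mathcal D\end{pmatrix}.
\]
Store the gate lists in the auxiliary QRAM. An encoding of $\mathcal L_t/O(\sqrt\Lambda)$ executes just one selected step of one circuit, so it takes time $\tO(K)$. Block inversion gives
\[
\mathcal L_t^{-1}=\begin{pmatrix}I\\-\sqrt t\,\mathcal D^{-1}R_0\end{pmatrix}(i/\tau-tH)^{-1}\begin{pmatrix}I&-\sqrt t\,R_1^\dagger\mathcal D^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&\mathcal D^{-1}\end{pmatrix}.
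\]
The middle factor has norm at most $\tau$, since $H$ is Hermitian. Hence $\|\mathcal L_t^{-1}\|=O(\Lambda\tau)$. By (T3), the upper left block provides an encoding of $(i-t\tau H)^{-1}/O(\Lambda)$ in time $\tO(K\Lambda^{3/2}\tau)$.

Take the negative Hermitian parts and sum over $t=2^{-l}$, for $0\le l\le l_0=\lceil\log_2(\Lambda\tau)\rceil$. This encodes $\psi(H)/O(\Lambda l_0)$, where
\[
\psi(x)=\sum_{l=0}^{l_0}\frac{2^{-l}\tau x}{1+(2^{-l}\tau x)^2}.
\]
The function $\psi$ is odd. For $1/\tau\le x\le\Lambda$, some $l$ has $2^{-l}\tau x\in[1,2]$, so $\psi(x)\ge2/5$. Since $\|H\|\le\Lambda$, a further $\tO(\Lambda l_0)$ uses yield the polar factor of $\psi(H)$. This is the polar factor of $H$, whose off-diagonal blocks are the polar factor of $B$ and its adjoint.
\end{proof}

By \eqref{eq:smin} and \eqref{eq:balance}, the lemma applies with $\tau=\tO(T)$ and $\Lambda=\tO(1)$. The singular values of $B$ lie between $c/T$ and $\Lambda$. A sufficiently small encoding error $\xi$ in $B$ therefore changes $B(B^TB)^{-1/2}$ by only $\operatorname{poly}(T,\Lambda)\,\xi$. Table~\ref{tab:cost} collects the costs.

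\begin{table}[htb]
\caption{\label{tab:cost}Time taken by each step, with $T=\tO(\sqrt d/\epsilon)$.}
\begin{ruledtabular}
\begin{tabular}{lll}
Step&Time&When it is paid\\ \hline
(1)&$\tO(1)$&per access to the data\\
(2)&$\tO(T)$&once\\
(3)&$\tO(1/h_k)$ for band $k$&included in step (4)\\
(4)&$\tO(T)$&once to write the circuit, then per use
\end{tabular}
\end{ruledtabular}
\end{table}

We have used five events of probability $0.99$: correct estimates, Lemma~\ref{lem:anchor}, both parts of Lemma~\ref{lem:sketch}, and the bounds on the $\Omega_k$. So \eqref{eq:final} holds with probability at least $0.95$ for a uniformly random table. Since $s>\sigma_*/2$, we have $m_k=\tO(d/\epsilon)$, and the table has $\tO(d^2/\epsilon)$ bits.

The table can also be replaced by a hash function. For the analysis only, consider a test that runs the algorithm and then estimates $\|XW\|_F^2$ within $\epsilon/8$, with confidence $0.99$. It accepts if the estimate is at least $\vartheta-3\epsilon/4$. The test reads the table $q=\tO(T/\epsilon)$ times and accepts with probability at least $0.94$. Its acceptance probability is the same for any $2q$-wise independent table \cite{Zhandry}. For such a table, \eqref{eq:goal} thus holds with probability at least $0.93$.

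On a domain of size $u$, \cite[Cor.~1]{CPT}, with its trade-off parameter set to $\lceil\log u\rceil$, gives a family that is $2q$-wise independent with probability $1-1/u$. Its setup time is $\tO(q)$ and its evaluation time is $\tO(1)$. Taking $u\ge100$ completes the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Optimality}

We prove Theorem~\ref{thm:lower}, allowing $W$ to be complex. Put $t=\lfloor1/(600\epsilon)\rfloor$ and $N=10(d-1)(2t+1)$. Each row of $X$ is $e_a^T/\sqrt N$ for a color $a\in\{0,\dots,2d-2\}$. The nonzero colors form $d-1$ pairs. In each pair, a \emph{heavy} color occurs $t+1$ times and a \emph{light} color occurs $t$ times. The remaining $0.9N$ rows have color $0$, so $\vartheta\ge0.95$. Every QRAM word depends on the color of at most one row. A query can thus be simulated by two color queries.

For an $\epsilon$-compressor, let $q_a=\|W^Te_a\|^2$ be its success probability on $e_a$. Then $q_a\le1$ and $\sum_aq_a\le d$. Let $\mathcal H$ consist of color $0$ and the heavy colors, and let $\lambda_{(a)}$ be the fraction of rows with color $a$. We have
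\[
\epsilon\ge\vartheta-\|XW\|_F^2=\frac tN\Bigl(d-\sum_aq_a\Bigr)+\sum_{a\in\mathcal H}\Bigl(\lambda_{(a)}-\frac tN\Bigr)(1-q_a)\ge\frac1N\sum_{a\in\mathcal H}(1-q_a).
\]
Since $\epsilon N\le(d-1)/20$, the mean of $q_a$ over heavy colors is at least $19/20$. Since $\sum_aq_a\le d$, its mean over light colors is at most $1/20$.

Now consider the following test on a coloring. Randomly permute the rows, the pairs, and the two colors within each pair. Run the algorithm, apply its circuit to the basis vector of the relabeled color $1$, and accept on success. On inputs outside the promise, stop at the query budget.

Fix the counts in all pairs except $\{1,2\}$. The acceptance probability is then a function $p(t_1,t_2)$ of the two remaining counts. Given a valid relabeled input, the tested color is uniform among the colors of its own type. Therefore
\[
p(t+1,t)\ge\tfrac23\cdot\tfrac{19}{20}=\tfrac{19}{30},\qquad p(t,t+1)\le\tfrac13+\tfrac23\cdot\tfrac1{20}=\tfrac{11}{30}.
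\]
One of these differs from $p(t,t)$ by at least $2/15$. In that comparison only one nonzero color changes its count. Fix the positions of all the other nonzero colors. The test then distinguishes Hamming weights $t$ and $t+1$ in a string of length $n\ge0.9N$, with constant advantage. This requires $\Omega(\sqrt{t(n-t)})$ queries \cite{NW}, which is $\Omega(\sqrt d/\epsilon)$. \qed

\section{Adaptation to quantum machine learning}\label{sec:qml}

\subsection{The compressed state}

Theorem~\ref{thm:upper} needs no spectral gap. If there is a gap at position $d$, the leading subspace is unique and the output can be compared with $\ket{XV_d}$.

\begin{corollary}\label{cor:state}
Suppose $\gamma=1-\lambda_{d+1}/\lambda_d>0$ and $\epsilon<\vartheta$. For the compressor of Theorem~\ref{thm:upper}, there is a $d\times d$ orthogonal matrix $Q$ with
\[
\bigl\|\ket{XW}-\ket{XV_dQ}\bigr\|\le\sqrt{8\epsilon/(\gamma\vartheta)} .
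\]
For $\vartheta=\Omega(1)$, state error $\delta$ therefore costs $\tO(\sqrt d/(\gamma\delta^2))$.
\end{corollary}

\begin{proof}
Put $q_j=\|W^Tv_j\|^2$, $e_1=\sum_{j\le d}\lambda_j(1-q_j)$ and $e_2=\sum_{j>d}\lambda_jq_j$. From $\sum_jq_j\le d$ we get $e_2\le(1-\gamma)e_1$. Equation~\eqref{eq:goal} says $e_1-e_2\le\epsilon$, so $e_1\le\epsilon/\gamma$. Take the polar decomposition $V_d^TW=MQ$, with $0\preceq M\preceq I$. Since $(I-M)^2\preceq I-M^2$,
\[
\|XW-XV_dQ\|_F^2=\sum_{j\le d}\lambda_j[(I-M)^2]_{jj}+e_2\le e_1+e_2\le2\epsilon/\gamma .
\]
Normalizing multiplies the distance by at most $2/\sqrt\vartheta$.
\end{proof}

The resolution in \cite{Yu} must satisfy $\Delta\le\lambda_d-\lambda_{d+1}\le\gamma/d$. The runtime bound given there is thus of order at least $d^3/(\gamma^3\delta^2)$. Ours is smaller even when the setup of the table is charged to a single run.

The rotation $Q$ is the same in every use of the compressor. When all the top eigenvalues are separated, one may want the principal axes themselves. For completeness we record that standard tools improve the method of \cite{Yu} in that case too. We make no claim of optimality here.

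\begin{proposition}
Suppose $\lambda_j-\lambda_{j+1}\ge\Delta$ for all $j\le d$, with $\Delta$ known. With probability $0.9$, one can build and run an encoding of $V_d^T$ within error $\delta$, for some choice of signs of the $v_j$, in time $\Delta^{-2}\operatorname{polylog}(ND/\Delta\delta)$.
\end{proposition}

\begin{proof}
The hypothesis gives $\lambda_d\ge\Delta$, $d=O(\Delta^{-1/2})$ and $\sigma_j-\sigma_{j+1}\ge\Delta/2$ for $j\le d$. Singular value estimation within $\Delta/20$ takes time $\tO(1/\Delta)$ \cite{KP}. Run it on $\tO(1/\Delta)$ copies of $\ket X$, measuring the estimate and the row index. With high probability, each $j\le d$ occurs at least $C\log(2d)$ times, and the top $d$ clusters of estimates identify these indices. We can then compute the label $j$ of $v_j$ coherently in time $\tO(1/\Delta)$, using label $0$ for $j>d$.

A row $i$ observed with $j$ has distribution $u_j(i)^2$. With probability at least $1/2$ it satisfies $u_j(i)^2\ge\|x_i\|^2/2$, and then $\langle v_j|x_i\rangle^2\ge\Delta/2$. Amplitude estimation on $O(\log 2d)$ candidates for each $j$ finds rows $i_j$ whose overlaps $\beta_j$ satisfy $|\beta_j|\ge\sqrt\Delta/2$. This takes time $\tO(d\Delta^{-3/2})$.

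On input $\ket j$, prepare $\ket{x_{i_j}}$, add its label bitwise to the first register, and postselect that register on $0$. This encodes $\sum_{j\le d}\beta_j\ket{v_j}\bra j$. Its polar factor is $V_d$ up to signs, and costs $\tO(\Delta^{-3/2})$ by (T3).
\end{proof}

\subsection{Support vector machines and linear regression}

The two applications in \cite{Yu} are the least-squares support vector machine \cite{QSVM} and prediction by linear regression \cite{SSP}. Their predictions depend only on inner products among the training points and the new point. Our compressor applies the same $W^T$ to all of them, so the rotation $Q$ has no effect.

Without any gap assumption, the kernel matrix of $Y=XW$ satisfies
\[
0\preceq XX^T-YY^T,\qquad \Tr(XX^T-YY^T)\le1-\vartheta+\epsilon,
\]
by $\|W\|\le1$ and \eqref{eq:goal}. Every matrix of rank at most $d$ is at trace-norm distance at least $1-\vartheta$ from $XX^T$. These learning algorithms thus receive a kernel whose approximation error is within $\epsilon$ of the best possible with $d$ features.

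\section{Conclusions}\label{sec:end}

Building and using a PCA compressor with exactly $d$ output dimensions and excess variance loss $\epsilon$ takes $\widetilde\Theta(\sqrt d/\epsilon)$ quantum queries. The upper bound holds for every dataset, with no condition on eigenvalue gaps, eigenvalue sizes or anchor overlaps. Two questions are left open. Our lower bound concerns circuits that can be applied to new inputs, and it does not exclude a cheaper way to prepare the single state $\ket{XW}$. It would also be useful to reduce the data-independent setup time to $\tO(\sqrt d/\epsilon)$.

\begin{thebibliography}{99}
\bibitem{QSVM} P. Rebentrost, M. Mohseni and S. Lloyd, Phys. Rev. Lett. \textbf{113}, 130503 (2014).
\bibitem{SSP} M. Schuld, I. Sinayskiy and F. Petruccione, Phys. Rev. A \textbf{94}, 022342 (2016).
\bibitem{LMR} S. Lloyd, M. Mohseni and P. Rebentrost, Nat. Phys. \textbf{10}, 631 (2014).
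\bibitem{Yu} C.-H. Yu, F. Gao, S. Lin and J. Wang, Quantum data compression by principal component analysis, arXiv:1810.10710.
\bibitem{BLZ} A. Bellante, A. Luongo and S. Zanero, Quantum algorithms for SVD-based data representation and analysis, arXiv:2104.08987.
\bibitem{CGW} Y. Chen, A. Gily\'en and R. de Wolf, A quantum speed-up for approximating the top eigenvectors of a matrix, arXiv:2405.14765.
\bibitem{Nghiem} N. A. Nghiem, Toward quantum speedup without quantum random-access memory, arXiv:2602.20781.
\bibitem{HB} S. M. Hossain and S. Bhattacharjee, Filtered spectral projection for quantum principal component analysis, arXiv:2603.13441.
\bibitem{YMWL} Y. Yuan, M. Minervini, M. M. Wilde and N. Liu, Quantum principal component analysis without eigenvector recovery, arXiv:2605.27942.
\bibitem{LT} A. Lowe and X. Tan, Random dimension reduction and learning symmetric properties of quantum states, arXiv:2606.23592.
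\bibitem{Tang} E. Tang, Quantum principal component analysis only achieves an exponential speedup because of its state preparation assumptions, arXiv:1811.00414.
\bibitem{Chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang and C. Wang, Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning, arXiv:1910.06151.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev. \textbf{53}, 217 (2011).
\bibitem{FKV} A. Frieze, R. Kannan and S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, J. ACM \textbf{51}, 1025 (2004).
\bibitem{Montanaro} A. Montanaro, Quantum speedup of Monte Carlo methods, Proc. R. Soc. A \textbf{471}, 20150301 (2015).
\bibitem{BJY} A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, Quantum \textbf{8}, 1444 (2024).
\bibitem{An} D. An, D. Dong, C. Shao, Y. Zhang and C. Zhao, Transducer-based linear combination of unitaries: theory and applications, arXiv:2609.40073.
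\bibitem{Low} G. H. Low, Multivariate quantum signal processing, arXiv:2610.01125.
\bibitem{HHL} A. W. Harrow, A. Hassidim and S. Lloyd, Phys. Rev. Lett. \textbf{103}, 150502 (2009).
\bibitem{KP} I. Kerenidis and A. Prakash, Quantum recommendation systems, ITCS 2017.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC 2019.
\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. \textbf{50}, 265 (1985).
\bibitem{Zhandry} M. Zhandry, Secure identity-based encryption in the quantum random oracle model, CRYPTO 2012.
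\bibitem{CPT} T. Christiani, R. Pagh and M. Thorup, From independence to expansion and back again, STOC 2015, arXiv:1506.03676.
\bibitem{NW} A. Nayak and F. Wu, The quantum query complexity of approximating the median and related statistics, STOC 1999.
\end{thebibliography}

\end{document}
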